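# Representational Transfer for Matrix Completion from Sources of Mismatched Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Representational transfer for matrix completion has been analysed for sources of the same size as the target, with sources of other sizes resized beforehand. We ask what can be transferred when every source is stored as a much smaller equispaced subsample, and show that unequal sizes help. Suppose the target has $p$ rows, at most $p$ columns, at most $p$ observed entries and no smoothness. If the sources use $W\le M$ consecutive sizes just above $M\ll p$, consistent transfer is possible if and only if $WM/p\to\infty$. Sources with slightly more than $\sqrt p$ rows can therefore reveal the whole representation. The minimax cost of the mismatch is $p/(WM)$ whenever $W\log W\le M$, even for noiseless sources. For arbitrary comparable sizes, the error of a spectral estimator is controlled by the harmonic mean of their pairwise least common multiples. For $\alpha$-Hölder representations, the usual discretization error $M^{-2\alpha}$ improves to $M^{-2\alpha}W^{-\min(1,2\alpha)}$, up to logarithms in two boundary regimes, and we prove a matching lower bound.

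## 1 Introduction

Transfer learning uses related studies to solve a problem for which the target data alone are insufficient. Our target problem is the completion of a low-rank $p\times q$ matrix $\Theta_0^*$, with $p\ge q$, from $n_0$ noisy entries. Without auxiliary data, $n_0$ must be at least of order $p$.

He et al. (2024) showed how $K$ partially observed sources can remove this requirement. They assume that all the matrices have their column and row spaces in, or within a tolerance $h$ of, common subspaces of fixed dimensions $p_0$ and $q_0$. They estimate these subspaces by averaging the singular projectors of the sources, and then fit a $p_0\times q_0$ core to the target. When each source is $p\times q$ and has at least of order $p\log^3p$ entries, the squared error is of order $p\log p/N+h^2+p_0q_0/n_0$, where $N$ is the total source sample size.

### 1.1 Dimension mismatch

One of their motivations is that real sources come in different sizes. The chest scans in their application have between 115 and 1671 rows. Their theory, however, uses one common size, and the scans are resized to $150\times150$. This suggests the following question.

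*If every source is much smaller than the target, can the differences between their sizes be used to learn the representation at the resolution of the target?*

Resizing does not settle this. Let the column space of the target be spanned by the unit vector with entries $(-1)^ap^{-1/2}$. If a source with $m$ rows is enlarged by repeating rows, its columns are constant on $m$ runs. Any such unit vector has squared inner product at most $m/p$ with the target direction. For $m\ll p$, all resized sources are thus nearly orthogonal to the target, and Assumption 4 of He et al. (2024) cannot hold with a fixed constant.

Later work does not cover the question either. Jalan et al. (2025) and Liu et al. (2025) obtain minimax results for sources of the same dimensions as the target. Chen et al. (2026) allow a smaller source, but it occupies a corner block and the remaining coordinates are learned from target data.

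### 1.2 Representational similarity across grids

To compare matrices of different sizes, we attach to each study $k\in\{0\}\cup[K]$ a surface

$$
f_k(s,t)=u(s)^\top\Gamma_k\,v(t),\qquad (s,t)\in[0,1)^2. \tag{1}
$$

The functions $u$ and $v$ take values in $\mathbb R^{p_0}$ and $\mathbb R^{q_0}$ and form the shared representation. We take $h=0$ to isolate the effect of size. The cores $\Gamma_k$ are unknown, differ between studies and may have rank one.

An observation from study $k$ is a triple $(s,t,y)$ with $y=f_k(s,t)+\xi$. Source $k$ is an $m_k\times m_k'$ matrix. It supplies $n$ observations at uniformly drawn points of the grid

$$
\{a/m_k:0\le a<m_k\}\times\{b/m_k':0\le b<m_k'\},
$$

and we put $N=Kn$. The target supplies $n_0$ observations at uniform points of the square. The loss is $\|\hat f_0-f_0\|^2$ in $L^2$.

In our main model, $u$ is constant on the intervals $[a/p,(a+1)/p)$ and $v$ on the intervals $[b/q,(b+1)/q)$, with no relation between neighbouring values. The target is then the matrix $\Theta_0^*=(pq)^{-1/2}\{f_0(a/p,b/q)\}$, and the loss is the squared Frobenius loss of He et al. (2024). Source $k$ keeps the rows $\lfloor pa/m_k\rfloor$ and the columns $\lfloor qb/m_k'\rfloor$ of its own $p\times q$ matrix. This is nearest-neighbour downsampling.

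### 1.3 Contributions and notations

First, we give a polynomial-time estimator whose error is governed by the arithmetic of the sizes. The cost on the row side is at most of order $p/R_1$, where $R_1$ is the harmonic mean of the numbers $\operatorname{lcm}(m_k,m_l)$. This can be almost the square of the individual sizes.

Second, we prove a lower bound from the gaps that all the grids leave next to fractions with small denominators. For consecutive sizes it identifies the threshold for consistency and, except for the widest ranges of sizes, the minimax rate.

Third, we obtain the minimax rate for smooth representations. On a common grid of $M$ points, an error $M^{-2\alpha}$ is unavoidable for means and principal components of functional data (Cai and Yuan, 2011; Belhakem et al., 2021; Bourarach et al., 2026). Under independent random locations this term is absent. Equispaced grids of unequal sizes give a third rate, with an elbow at $\alpha=1/2$. To our knowledge, none of these three results has appeared before.

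Several ingredients come from elsewhere. Varying the grid size to reduce aliasing goes back to Bakhvalov (1961), and Kritzer et al. (2019) gain half an order of convergence in quadrature this way. Kämmerer and Volkmer (2019) combine several lattices, and Fu et al. (2026) combine coprime pixel sizes. These works treat a single function on grids chosen by the user, whereas here the grids are given and each carries a different unknown surface. Sums of greatest common divisors and the removal of highly reducible fractions are classical in Diophantine approximation (Gál, 1949; Schmidt, 1960). Passing from a spectral bound on a fixed sampling pattern to a completion bound follows Heiman et al. (2014) and Bhojanapalli and Jain (2014).

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|$ for the $L^2$ norm. Averages over $[K]$ are denoted by $\operatorname{ave}$, and $\mu F=\int F\,d\mu$. A prime marks the column version of a row quantity. The *cells of level $L$* are the intervals $I=[a/L,(a+1)/L)$, $0\le a<L$. For a function $\chi$ supported in $[0,1]$, we put $\chi_I(s)=L\chi(Ls-a)$. We fix an infinitely differentiable probability density $\psi\le2$ supported in $[0,1]$. Constants in $\lesssim$ and $\asymp$ depend only on $p_0,q_0$ and the parameters $B,g,\alpha,\gamma$ introduced below.

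## 2 Transfer Learning Procedure without Resizing

Throughout, all $m_k$ and $m_k'$ lie in $(M,2M]$, where $M$ is an integer and $M,K\ge\max(p_0,q_0)$.

The average over a grid of size $m$ confuses a frequency $j$ with a constant exactly when $m$ divides $j$. Two grids make the same mistake only at multiples of their least common multiple. Aliasing errors from different sources are therefore nearly orthogonal. To exploit this, we place the rows of each source at their true positions and fill the other rows with zeros.

### 2.1 Weighting the sources

Fractions with small denominators lie on many grids and would be overrepresented. Given an integer $Q\in[0,M]$, we *retain* a grid point if its denominator in lowest terms exceeds $Q$. Let $\rho_k$ be the proportion of the points $a/m_k$ that are not retained, and define

$$
c_{kl}=\frac{p\,\mathbf 1\{\gcd(m_k,m_l)>Q\}}{\operatorname{lcm}(m_k,m_l)}+\rho_k+\rho_l,
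\qquad G=\min_{0\le Q\le M}\ \operatorname{ave}_{k,l}c_{kl}. \tag{2}
$$

We use a minimizing $Q$. Sources whose grids overlap unusually often with the others are downweighted by

$$
w_k=\min\Big(1,\ \frac{\operatorname{ave}_{j,l}c_{jl}}{\operatorname{ave}_l\,c_{kl}}\Big). \tag{3}
$$

For $\gamma\in[1,2]$, we also define the *effective resolution*

$$
R_\gamma=\big\{\operatorname{ave}_{k,l}\operatorname{lcm}(m_k,m_l)^{-\gamma}\big\}^{-1/\gamma}\in[M,4M^2].
$$

The choice $Q=0$ shows that $G\le p/R_1$.

### 2.2 Implementation procedure

Let $D_k$ be the $p\times m_k$ matrix with entries

$$
(D_k)_{aj}=(p/m_k)^{1/2}\,\psi(pj/m_k-a)\,\mathbf 1\{j/m_k\text{ is retained}\}.
$$

It moves row $j$ of the source to its position in the target, with a smooth weight. Whenever a sample is split, we assume that the folds have equal size.

**Algorithm 1.**

1. *Local compression.* Split each source into two folds. From fold $i$, form
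$$Y_k^{(i)}=\frac{2(m_km_k')^{1/2}}{n}\sum y\,e_ae_b^\top,$$
where the sum is over its observations $(a/m_k,b/m_k',y)$. Let $\tilde V_k$ contain the leading $r=\min(p_0,q_0)$ right singular vectors of $Y_k^{(1)}$, and put $X_k=Y_k^{(2)}\tilde V_k$.

2. *Subspace integration.* Let $\hat U$ contain the leading $p_0$ eigenvectors of $\operatorname{ave}_k w_kD_kX_kX_k^\top D_k^\top$. On $[a/p,(a+1)/p)$, let $\hat u^\top$ equal $p^{1/2}$ times row $a$ of $\hat U$. Obtain $\hat v$ by applying both steps to the transposed sources.

3. *Target estimation.* Return
$$\hat f_0(s,t)=\hat u(s)^\top\hat\Gamma_0\hat v(t),\qquad \hat\Gamma_0=\frac1{n_0}\sum_{i=1}^{n_0}y_{0,i}\,\hat u(s_{0,i})\hat v(t_{0,i})^\top. \tag{4}$$

## 3 Theory

**Assumption 1.** All locations and noise variables are independent. The noise is centred, with sub-Gaussian norm at most $B$.

**Assumption 2.** We have $|u(s)|,|v(t)|,|\Gamma_k|\le B$ for all $s,t$ and $k\ge0$. Each of the matrices
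$$\int uu^\top,\qquad \int vv^\top,\qquad \operatorname{ave}_k\Gamma_k\Gamma_k^\top,\qquad \operatorname{ave}_k\Gamma_k^\top\Gamma_k$$
has smallest eigenvalue at least $g>0$.

**Assumption 3.** The functions $u$ and $v$ are constant on the cells of levels $p$ and $q$ respectively, where $p\ge q\ge2M$.

Assumption 2 combines incoherence with the requirement that the sources jointly use every direction of the representation. It concerns the full-size matrices, so an individual subsample may be degenerate or even zero.

**Theorem 1 (Transfer across sizes).** *Under Assumptions 1–3, if $n\ge M\log^2M$, then Algorithm 1 satisfies*

$$
\mathbb E\|\hat f_0-f_0\|^2\ \lesssim\ \min(1,G+G')+\frac1{n_0}\ \le\ \frac p{R_1}+\frac q{R_1'}+\frac1{n_0}.
$$

Each source needs only enough entries to be completed at its own size. If all row sizes are equal, then $R_1\le 2M$ and the bound is trivial. If they are distinct, then
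$$\sum_l\gcd(m_k,m_l)\le\sum_{d\mid m_k}d\cdot\frac{2M}d,$$
and the divisor bound gives $R_1\ge KM^{1-o(1)}$. Thus *any* distinct sizes act like a single source whose size is their sum, up to a factor $M^{o(1)}$.

For the lower bound, we say that the sizes lie in a *window of width* $W\le M$ if they all belong to $\{M+1,\dots,M+W\}$. The window is *balanced* if each of these integers is the row size of at most $2K/W$ sources and the column size of at most $2K/W$ sources.

Let $\mathcal R$ be the minimax risk over all signals satisfying Assumptions 2 and 3, with standard normal noise. In statements about minimax risks, $B$ is a sufficiently large constant and $g$ a sufficiently small one.

**Theorem 2 (Lower bound).** *If the sizes lie in a window of width $W$, $p\ge32M$ and $n_0\le p$, then*

$$
\mathcal R\gtrsim\min\Big(1,\frac p{WM}\Big)+\frac1{n_0}.
$$

*This remains true if every source is observed completely and without noise.*

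**Corollary 1 (Threshold and minimax rate).** *Suppose in addition that the window is balanced and $n\ge M\log^2M$. Put $\Lambda=WM/p$. Then*

$$
\min\Big(1,\frac1\Lambda\Big)+\frac1{n_0}\ \lesssim\ \mathcal R\ \lesssim\ \min\Big\{1,\frac{1+(W/M)\log(2+\Lambda)}{\Lambda}\Big\}+\frac1{n_0}. \tag{5}
$$

*Hence, as $n_0\to\infty$, we have $\mathcal R\to0$ if and only if $WM/p\to\infty$. If $W\log W\le M$, the two sides of (5) have the same order.*

Taking $W=M$ shows that $M/\sqrt p\to\infty$ suffices for consistency. Theorem 2 with $W=M$ applies to every choice of sizes in $(M,2M]$, so this condition is also necessary. At the threshold, a square source retains a fraction of order $1/p$ of its $p^2$ original entries.

The term $1/\Lambda$ comes from the equal spacing and not from noise. If $W$ sources kept independent random sets of $M$ rows, the expected proportion of unseen rows would be at most $e^{-\Lambda}$. Equispaced grids miss a proportion at least of order $1/\Lambda$.

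## 4 Transfer Learning Procedure for Smooth Representations

For images it is natural to replace Assumption 3 by smoothness. The target then has unlimited resolution.

**Assumption 4.** Let $\alpha>0$ and $\ell=\lceil\alpha\rceil-1$. The derivatives of $u$ and $v$ up to order $\ell$ are bounded by $B$, and those of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $B$.

The pooled grid is dense in most places but has gaps of order $1/M$, so the bandwidth must vary with location. The unknown cores must also be expressed in a common basis before sources can be pooled locally. We estimate them twice from a fixed number of test functions and use one copy as an instrument for the other, as in errors-in-variables regression.

### 4.1 Local subspace integration

Fix $\gamma\in[1,2]$. Take $Q=0$, and define $w_k$ by (3) with $c_{kl}=\operatorname{lcm}(m_k,m_l)^{-\gamma}$. Let $\mu_k$ be the uniform distribution on the row grid of source $k$. Let $b(s)\in\mathbb R^J$ have the coordinates $J^{-1/2}\psi_I(s)$, where $I$ runs over the cells of level $J$. For $I=[a/L,(a+1)/L)$, put
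$$P_I(s)=\{1,Ls-a,\dots,(Ls-a)^\ell\}^\top.$$
The integer $J$ and the threshold $c_*$ below are constants depending only on $\alpha,B,g,p_0,q_0$.

**Algorithm 2.**

1. *Alignment.* Split each source into three folds, and write $z=y\,b(t)$ for each observation. For $i=1,2$, let $A_k^{(i)}$ be the mean of $b(s)z^\top$ over fold $i$. Let $O$ contain the leading $p_0$ left singular vectors of $S=\operatorname{ave}_kw_kA_k^{(1)}A_k^{(2)\top}$.

2. *Local equations.* Let $L_1$ be the largest power of two not exceeding $\min\{N^{1/(2\alpha+1)},R_\gamma\}$. For each cell $I$ of level $1,2,4,\dots,L_1$, compute
$$
\begin{aligned}
S_I&=\operatorname{ave}_k w_k\,\mu_k(\psi_IP_IP_I^\top)\otimes O^\top A_k^{(1)}A_k^{(2)\top}O,\\
r_I&=\operatorname{ave}_k w_k\,\mathbb P_k\{\psi_I(s)P_I(s)\otimes O^\top A_k^{(1)}z\},
\end{aligned}
$$
where $\mathbb P_k$ is the mean over the third fold. Call $I$ *admissible* if the smallest singular value of $S_I$ is at least $c_*$.

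3. *Selection.* For each $s$, take the smallest admissible cell $I$ containing $s$, and put $\tilde u(s)=\{P_I(s)^\top\otimes I_{p_0}\}S_I^{-1}r_I$. Put $\tilde u(s)=0$ if there is none.

4. *Target estimation.* Let $\hat u$ be an orthonormal basis of the span of the coordinates of $\tilde u$. Obtain $\hat v$ in the same way, and return (4).

### 4.2 Minimax rate

**Theorem 3 (Smooth representations).** *Under Assumptions 1, 2 and 4, if $n\ge3$ and $\gamma\ne2\alpha$, then Algorithm 2 satisfies*

$$
\mathbb E\|\hat f_0-f_0\|^2\lesssim N^{-2\alpha/(2\alpha+1)}+M^{-2\alpha}\Big\{\frac{M}{\min(R_\gamma,R_\gamma')}\Big\}^{\min(\gamma,2\alpha)}+\frac1{n_0}.
$$

Let $\mathcal R_\alpha$ be the minimax risk over all signals satisfying Assumptions 2 and 4, with standard normal noise.

**Corollary 2 (Minimax rate).** *Let the sizes form a balanced window of width $W$, and let $n\ge3$ and $n_0\le\min(N,M^{2\alpha+1})$. Suppose that either $\alpha>1/2$, or $\alpha<1/2$ and $W\log W\le M$. Then*

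$$
\mathcal R_\alpha\asymp N^{-2\alpha/(2\alpha+1)}+M^{-2\alpha}W^{-\min(1,2\alpha)}+\frac1{n_0}. \tag{6}
$$

*The lower bound holds for all $\alpha>0$ and $W\le M$.*

At $W=1$, the middle term is the common-grid error $M^{-2\alpha}$. For $\alpha<1/2$, the sources act like one grid with $WM$ points. For $\alpha>1/2$, the few largest gaps dominate, and the squared discretization error is divided by the number of distinct sizes. With $W=M$ it becomes $M^{-2\alpha-1}$.

## 5 Discussion

Variation in the sizes of the sources carries information about the representation at scales that no single source resolves. That information can be extracted in polynomial time, with or without smoothness.

Two logarithmic gaps remain. When $W\log W\gg M$, the bounds in (5) may differ by a factor $\log(2+\Lambda)$, although the threshold is unaffected. The bounds for $\alpha<1/2$ may also differ by a logarithmic factor in this range. At $\alpha=1/2$, the proof of Theorem 3 with $\gamma=1$ loses a squared logarithm.

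We have treated fixed ranks, exact similarity and known class constants, and we report no numerical experiments. The results concern subsampling over a common field of view. Resizing by pixel averaging attenuates high frequencies before sampling and would require a separate analysis, as would cropping at unknown positions. All proofs follow.

## Supplementary Material

In the proofs of the upper bounds we assume $\int uu^\top=I_{p_0}$ and $\int vv^\top=I_{q_0}$. A change of basis in (1) achieves this and alters only the constants.

### S1 Two preliminary lemmas

Let $\mu_k$ put mass $1/m_k$ on each retained point $a/m_k$, and let $\nu_k$ be $\mu_k$ minus Lebesgue measure on $[0,1)$.

**Lemma 1 (Aliasing inequality).** *Let $L\ge1$ be an integer and $x_{kl}=L/\operatorname{lcm}(m_k,m_l)$. Let $(c_{kl})$ be symmetric, with average $\bar c$, and suppose that*

$$
c_{kl}\ge\mathbf 1\{\gcd(m_k,m_l)>Q\}\min(x_{kl},x_{kl}^2)+\rho_k+\rho_l.
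$$

*Define $w_k$ by (3). Then the following hold.*

*(i) For every smooth 1-periodic function $F$, with values in a Euclidean space,*
$$\operatorname{ave}_kw_k|\nu_kF|^2\le8\bar c\,\big(\|F\|^2+L^{-2}\|dF/ds\|^2\big).$$

*(ii) For a fixed smooth $\chi$ supported in $[0,1]$ and any vectors or matrices $z_k$,*
$$\frac1L\sum_{I\text{ of level }L}\big|\operatorname{ave}_kw_kz_k\,\nu_k\chi_I\big|^2\lesssim\bar c\,\operatorname{ave}_kw_k|z_k|^2.$$

*(iii) If $0\preceq\Sigma_k\preceq a_1I$ and $\operatorname{ave}_k\Sigma_k\succeq a_0I$ with $a_0\ge0$, then $\operatorname{ave}_kw_k\Sigma_k\succeq a_0^2(2a_1)^{-1}I$.*

*Proof.* It suffices to treat scalar $F$ and $z_k$. By Poisson summation,

$$
\kappa(s):=\sum_{j\in\mathbb Z}\frac{e^{2\pi ijs}}{1+j^2/L^2}=\pi L\sum_{j\in\mathbb Z}e^{-2\pi L|s+j|}.
$$

Hence $\kappa>0$, $\int_0^1\kappa=1$ and $\kappa(0)\ge\pi L$. For signed measures, put $\langle\lambda,\tilde\lambda\rangle=\iint\kappa(s-t)\,d\lambda(s)\,d\tilde\lambda(t)$. Cauchy–Schwarz on the Fourier coefficients gives

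$$
|\lambda F|^2\le\langle\lambda,\lambda\rangle\big(\|F\|^2+L^{-2}\|dF/ds\|^2\big). \tag{S1}
$$

The uniform measure on a full grid of size $m$ has Fourier coefficients $\mathbf 1\{m\mid j\}$. The inner product of the full grid measures of sources $k$ and $l$ is therefore

$$
1+\sum_{j\ne0}(1+j^2/x_{kl}^2)^{-1}\le1+\min(\pi x_{kl},\ \pi^2x_{kl}^2/3).
$$

Deleting points decreases this inner product because $\kappa>0$. If $\gcd(m_k,m_l)\le Q$, all $\gcd(m_k,m_l)$ common points are deleted. The decrease is then at least $\kappa(0)\gcd(m_k,m_l)/(m_km_l)\ge\pi x_{kl}$, so that $\langle\mu_k,\mu_l\rangle\le1$. In both cases,

$$
\langle\nu_k,\nu_l\rangle=\langle\mu_k,\mu_l\rangle-1+\rho_k+\rho_l\le4c_{kl}.
$$

Let $\lambda=\sum_kz_kw_k^{1/2}\nu_k$. If all $z_k\ge0$, the inequality $2z_kz_l(w_kw_l)^{1/2}\le w_kz_k^2+w_lz_l^2$ and (3) give

$$
\langle\lambda,\lambda\rangle\le4\sum_kz_k^2w_k\sum_lc_{kl}\le4K\bar c\sum_kz_k^2.
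$$

Splitting a general $z$ into positive and negative parts gives the same bound with 8 in place of 4. Substituting in (S1) and maximizing over unit vectors $z$ proves (i).

For (ii), let $a_I=\operatorname{ave}_kw_kz_k\nu_k\chi_I$, $A^2=L^{-1}\sum_Ia_I^2$ and $F=L^{-1}\sum_Ia_I\chi_I$. The cells are disjoint, so $\|F\|^2+L^{-2}\|dF/ds\|^2\lesssim A^2$. By Cauchy–Schwarz and (i),
$$A^2=\operatorname{ave}_kw_kz_k\nu_kF\lesssim(\operatorname{ave}_kw_kz_k^2)^{1/2}\,\bar c^{1/2}A.$$

For (iii), note that $\operatorname{ave}_kw_k^{-1}\le2$ by (3). For a unit vector $x$, put $\sigma_k=x^\top\Sigma_kx$. Then
$$a_0^2\le(\operatorname{ave}_kw_k\sigma_k)(\operatorname{ave}_k\sigma_k/w_k)\le2a_1\operatorname{ave}_kw_k\sigma_k.\qquad\square$$

**Lemma 2.** *Let $\hat u,\hat v$ be orthonormal systems of at most $p_0$ and $q_0$ functions, computed from the sources. Let $\Pi,\Pi'$ be the $L^2$ projections onto their spans. Then (4) satisfies*
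$$\mathbb E\|\hat f_0-f_0\|^2\lesssim\mathbb E\|u-\Pi u\|^2+\mathbb E\|v-\Pi'v\|^2+1/n_0.$$

*Proof.* Given the sources, $\hat f_0$ has mean $(\Pi u)^\top\Gamma_0\Pi'v$. This differs from $f_0$ by $(u-\Pi u)^\top\Gamma_0v+(\Pi u)^\top\Gamma_0(v-\Pi'v)$. Each entry of $\hat\Gamma_0$ has conditional variance $O(1/n_0)$, by orthonormality and because $\mathbb E(y^2\mid s,t)\lesssim1$. $\square$

### S2 Proof of Theorem 1

Let $U$ have rows $U_a^\top=p^{-1/2}u(a/p)^\top$, so that $U^\top U=I$. By Lemma 2 and symmetry, it suffices to show that
$$\mathbb E\|\hat U\hat U^\top-UU^\top\|_{\rm op}^2\lesssim G+G'.$$
The left side is at most one, so we may assume that $G+G'$ is below a small constant. Lemma 1 applies with $L=p$ and $\bar c=G$.

There are at most $\min(K,M)$ distinct row sizes. A proportion at least $1/\min(K,M)$ of the pairs $(k,l)$ therefore has $m_k=m_l>Q$, and

$$
G\ge\frac p{2M\min(K,M)}. \tag{S2}
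$$

In particular $G\ge1/M$, so $M$ is large.

*Step 1: local errors.* Let $U_k^\circ$ and $V_k^\circ$ have rows $m_k^{-1/2}u(a/m_k)^\top$ and $(m_k')^{-1/2}v(b/m_k')^\top$. Then $Y_k^{(i)}$ has mean $\Theta_k=U_k^\circ\Gamma_kV_k^{\circ\top}$. Put $\varepsilon_{k,i}=\|Y_k^{(i)}-\Theta_k\|_{\rm op}$.

We use the matrix moment inequality of Chen et al. (2012, Theorem A.1), after symmetrization and dilation. For independent centred $d\times d'$ matrices $Z_j$ and $\zeta\ge\max\{2,2\log(d+d')\}$, it states that

$$
\Big(\mathbb E\Big\|\sum_jZ_j\Big\|_{\rm op}^\zeta\Big)^{1/\zeta}\lesssim\zeta^{1/2}\sigma+\zeta\Big(\mathbb E\max_j\|Z_j\|_{\rm op}^\zeta\Big)^{1/\zeta},
$$

where $\sigma^2$ is the larger of $\|\sum\mathbb EZ_jZ_j^\top\|_{\rm op}$ and $\|\sum\mathbb EZ_j^\top Z_j\|_{\rm op}$. Take $\zeta=4\log(4M)$. Here $\sigma^2\lesssim M/n$, and the moment of the maximum is $O\{(M/n)(\log n)^{1/2}\}$ by sub-Gaussianity. Since $n\ge M\log^2M$,

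$$
(\mathbb E\varepsilon_{k,i}^\zeta)^{1/\zeta}\lesssim(\log M)^{-1/2},\qquad
\mathbb E\max_k\varepsilon_{k,2}^4\lesssim K^{4/\zeta}\lesssim\max(1,K/M). \tag{S3}
$$

*Step 2: decomposition.* Put $C_k=\Gamma_kV_k^{\circ\top}\tilde V_k$, which is bounded. Put $H_{ak}=\mu_k\psi_{I_a}$, where $I_a$ is cell $a$ of level $p$. As $u$ is constant on $I_a$, row $a$ of $D_k\Theta_k\tilde V_k$ equals $H_{ak}U_a^\top C_k$.

The matrix in step 2 of Algorithm 1 is thus $ZZ^\top$, with $Z=UC+E_1+E_2$. The $k$th column blocks of $C$, $E_1$ and $E_2$ are $(w_k/K)^{1/2}$ times

$$
C_k,\qquad\operatorname{diag}_a(H_{ak}-1)\,UC_k,\qquad D_k(Y_k^{(2)}-\Theta_k)\tilde V_k,
$$

respectively. Write $E=E_1+E_2$. The Davis–Kahan theorem (Yu et al., 2015, Theorem 2), applied to $ZZ^\top$ and $UCC^\top U^\top$, gives

$$
\|\hat U\hat U^\top-UU^\top\|_{\rm op}\lesssim\frac{\|EC^\top\|_{\rm op}+\|E\|_{\rm op}^2}{\lambda_{\min}(CC^\top)}. \tag{S4}
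$$

*Step 3: signal strength.* The function $F=p^{-1}\sum_a\psi_{I_a}uu^\top$ is smooth. It satisfies $\int F=I$, $\|F\|+p^{-1}\|dF/ds\|\lesssim1$ and $\mu_kF\preceq2U_k^{\circ\top}U_k^\circ$. Hence $U_k^{\circ\top}U_k^\circ\succeq I/4$ unless $|\nu_kF|>1/2$.

By Lemma 1(i), and Lemma 1(iii) applied to indicators, the exceptional sources form a proportion $O(G^{1/2})$. The same argument applies to $V_k^\circ$ with $G'$.

Since $\Theta_k$ has rank at most $r$, we have $\|\Theta_k(I-\tilde V_k\tilde V_k^\top)\|_{\rm op}\le2\varepsilon_{k,1}$. For a source that is exceptional on neither side, it follows that

$$
\|\Gamma_kV_k^{\circ\top}(I-\tilde V_k\tilde V_k^\top)\|_{\rm op}\le4\varepsilon_{k,1},\qquad
C_kC_k^\top\succeq\tfrac14\Gamma_k\Gamma_k^\top-16\varepsilon_{k,1}^2I.
$$

By (S3), Jensen's inequality and Markov's inequality, the probability that $16\operatorname{ave}_k\varepsilon_{k,1}^2>g/16$ is at most $\{O(1/\log M)\}^{\zeta/2}\le1/M\le G$. Outside this event, $\operatorname{ave}_kC_kC_k^\top\succeq gI/8$. Lemma 1(iii) then gives $\lambda_{\min}(CC^\top)\gtrsim1$.

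*Step 4: aliasing.* For a unit vector $x\in\mathbb R^p$, let $F=\sum_ax_aU_a\psi_{I_a}$. Since $|U_a|^2\lesssim1/p$, we have $\|F\|+p^{-1}\|dF/ds\|\lesssim1$. By Lemma 1(i),

$$
|x^\top E_1|^2=\operatorname{ave}_kw_k|(\nu_kF)^\top C_k|^2\lesssim G.
$$

Thus $\|E_1\|_{\rm op}^2\lesssim G$. Also $\|C\|_{\rm op}\lesssim1$.

*Step 5: noise.* Condition on the first folds. The blocks $\eta_k$ of $E_2$ are then independent and centred. Each row and column of $D_k$ has at most one nonzero entry, so
$$D_kD_k^\top\preceq2\operatorname{diag}_a(H_{ak}),\qquad\|D_k\|_{\rm op}^2\le4p/M.$$

For any unit vector $x$, one observation satisfies $\mathbb E(m_km_k'y^2x_b^2e_ae_a^\top)\preceq O(1)I$. Each column of $\eta_k$ therefore has covariance at most a constant times $(w_k/N)\operatorname{diag}_a(H_{ak})$. Since $\sum_aH_{ak}\le2p$, independence and (S2) give

$$
\mathbb E|E_2C^\top|^2\lesssim\frac1K\sum_k\mathbb E|\eta_k|^2\lesssim\frac pN\lesssim G.
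$$

Next, separating the diagonal blocks of $E_2^\top E_2$ from the others gives

$$
\|E_2\|_{\rm op}^4\le2\max_k\|\eta_k\|_{\rm op}^4+2\sum_{k\ne l}|\eta_k^\top\eta_l|^2.
$$

By (S2) and (S3), the first term has expectation $O[\{p/(KM)\}^2\max(1,K/M)]=O(G^2)$. For the second, the inner product of two independent centred vectors has second moment equal to the trace of the product of their covariances. Lemma 1(ii) with $z_k=1$ then gives

$$
\sum_{k\ne l}\mathbb E|\eta_k^\top\eta_l|^2\lesssim\frac1{n^2}\sum_a(\operatorname{ave}_kw_kH_{ak})^2\lesssim\frac{p(1+G)}{n^2}\lesssim\frac p{M^2}\lesssim G.
$$

Substituting Steps 3–5 into (S4) completes the proof. $\square$

### S3 Proofs of Theorem 2 and Corollary 1

Call a cell *empty* if it contains no point $a/m_k$ of any source.

**Lemma 3.** *If the sizes lie in a window of width $W$ and $L\ge32M$, the proportion of empty cells of level $L$ is at least a constant times $\min\{1,L/(WM)\}$.*

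*Proof.* Let $\mathcal Y$ be the set of $y\in[0,1/(4W)]$ for which the fractional part of $My$ lies in $[1/8,1/2]$. Since $M/(4W)\ge1/4$, this set fills at least a third of the interval. For $y\in\mathcal Y$ and $M<m\le M+W$, the fractional part of $my$ lies in $[1/8,3/4]$.

Put $d_*=\min\{W,L/(32M)\}\ge1$. Let $c/d\in[0,1)$ be a reduced fraction with $d\le d_*$, and let $s=(c+y)/d$ with $y\in\mathcal Y$. For every integer $a$ and every $m$ in the window,

$$
\Big|s-\frac am\Big|=\frac{|my+mc-ad|}{md}\ge\frac1{16Md}\ge\frac2L.
$$

The cell containing $s$ is therefore empty. The next fraction after $c/d$ with denominator at most $d_*$ is at distance at least $1/(dW)$. Hence the sets $(c+\mathcal Y)/d$ are disjoint subsets of $[0,1)$. With $\varphi$ denoting Euler's function, their total measure is at least
$$\frac1{12W}\sum_{d\le d_*}\frac{\varphi(d)}d\gtrsim\frac{d_*}W.\qquad\square$$

**Lemma 4.** *Let $0<\delta\le1/4$. Take $L=p$ under Assumption 3, or any integer $L$ with $\delta\le L^{-\alpha}$ under Assumption 4. Let $N_I$ be the expected number of source observations with $s\in I$. Suppose that a proportion $\theta$ of the cells of level $L$ satisfy $\delta^2(N_I+n_0/L)\le1$. Then the minimax risk is at least a constant times $\theta\delta^2+1/n_0$.*

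*Proof.* Let $u$ and $v$ consist of the first $p_0$ and $q_0$ functions of the basis $1,\sqrt2\cos(\pi s),\sqrt2\cos(2\pi s),\dots$. Under Assumption 3, use their values at the cell midpoints, which preserves orthonormality. Let $\Gamma_0=e_1e_1^\top$. For $k\ge1$, let $\Gamma_k=e_ie_j^\top$, where $i\equiv k\pmod{p_0}$ and $j\equiv k\pmod{q_0}$.

Add $\delta L^{-1}\sum_I\omega_I\chi_I$ to the first coordinate of $u$, where $\omega_I\in\{0,1\}$ and $I$ runs over the specified cells. Take $\chi=\mathbf 1_{[0,1)}$ under Assumption 3 and $\chi=\psi$ under Assumption 4. The perturbation is at most $1/2$ in absolute value, so $\int uu^\top\succeq I/4$. In the smooth case it also has bounded Hölder norm. All these signals therefore belong to the class.

Changing one $\omega_I$ changes $f_0$ only on $I\times[0,1)$, by a function of squared norm $\asymp\delta^2/L$. The Kullback–Leibler divergence between the two data distributions is $O\{\delta^2(N_I+n_0/L)\}=O(1)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives the term $\theta\delta^2$. The two-point bound for the cores $\Gamma_0$ and $(1+n_0^{-1/2})\Gamma_0$ gives the term $1/n_0$. $\square$

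*Proof of Theorem 2.* Apply Lemma 4 with $\delta=1/4$ to the empty cells supplied by Lemma 3. The source matrices are identical under all the hypotheses compared, so observing them exactly does not help. $\square$

*Proof of Corollary 1.* Two distinct integers in the window have greatest common divisor $d<W$. At most $(W/d+1)^2\le4W^2/d^2$ pairs have a given such $d$. For a balanced window it follows that

$$
\operatorname{ave}_{k,l}\frac{\mathbf 1\{\gcd(m_k,m_l)>Q\}}{\operatorname{lcm}(m_k,m_l)^\gamma}\lesssim\frac1{WM^\gamma}+\frac1{M^{2\gamma}}\sum_{Q<d<W}d^{\gamma-2}. \tag{S5}
$$

A grid contains points of reduced denominator $d$ only if $d$ divides its size, and then at most $d$ of them. For $Q\le W$, this gives
$$\operatorname{ave}_k\rho_k\le\frac2{WM}\sum_{d\le Q}d\Big(\frac Wd+1\Big)\lesssim\frac QM.$$

We may assume $\Lambda\ge1$. Taking $\gamma=1$ and $Q=\lfloor p/M\rfloor\le W$ yields
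$$G\lesssim\frac p{WM}+\frac p{M^2}\log(2+\Lambda).$$
The right side increases with $p$, so it also bounds $G'$. Theorems 1 and 2 now give (5). The last assertion follows from $\Lambda\le W$. $\square$

### S4 Proof of Theorem 3

Write $R=R_\gamma$ and $\epsilon=M^{-2\alpha}(M/R)^{\min(\gamma,2\alpha)}$. By Lemma 2, it suffices to prove
$$\mathbb E\|u-\Pi u\|^2\lesssim N^{-2\alpha/(2\alpha+1)}+\epsilon.$$
We may assume that $M$ is large, since otherwise $\epsilon\gtrsim1$.

The weights (3) are unchanged when $(c_{kl})$ is rescaled, and $\min(x,x^2)\le x^\gamma$. Lemma 1 therefore holds at every level $L$, with the same weights and with $\bar c=(L/R)^\gamma$. As $\gamma\ne2\alpha$, summing a geometric series gives

$$
R^{-\alpha}+\sum_{M\lesssim L\le R}L^{-\alpha}(L/R)^{\gamma/2}\lesssim\epsilon^{1/2}, \tag{S6}
$$

where $L$ runs over any progression with ratio two.

*Step 1: alignment.* Let $T=\int bu^\top$. Its row $j$, for $0\le j<J$, is $J^{-1/2}\{u(j/J)+O(J^{-\min(\alpha,1)})\}^\top$. We can thus fix $J$ so that $T^\top T\succeq I/2$, and likewise for $v$. Define

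$$
C_k=\Gamma_k\,\mu_k'(vb^\top),\qquad\Delta_k=\nu_k(bu^\top),\qquad A_k=(T+\Delta_k)C_k.
$$

In source $k$, we have $\mathbb E(z\mid s)=C_k^\top u(s)$ and $\mathbb EA_k^{(i)}=A_k$. The second and fourth moments of $|A_k^{(i)}-A_k|$ are $O(n^{-1})$ and $O(n^{-2})$.

The Riemann sum errors $\Delta_k$ and $\nu_k'(vb^\top)$ are $O(M^{-\min(\alpha,1)})$. Hence $C_kC_k^\top\succeq\Gamma_k\Gamma_k^\top/4$. By Lemma 1(iii), $\Sigma=\operatorname{ave}_kw_kC_kC_k^\top$ has eigenvalues bounded away from zero.

Let $\Omega$ be the event that $|S-T\Sigma T^\top|$ is below a small constant and that $\operatorname{ave}_k(|A_k^{(1)}|^2+|A_k^{(2)}|^2)$ is below a large one. We have $|\mathbb ES-T\Sigma T^\top|\lesssim M^{-\min(\alpha,1)}$, and both averages have variance $O(1/N)$. Chebyshev's inequality gives $\operatorname{pr}(\Omega^c)\lesssim1/N$.

On $\Omega$, singular subspace perturbation shows that the span of $O$ is close to that of $T$. The smallest singular values of $T^\top O$ and $O^\top SO$ are then at least a constant $c_1>0$. Put $u^*=(T^\top O)^{-1}u$. On $\Omega$ we have $\|u-\Pi u\|\lesssim\|\tilde u-u^*\|$, while $\Omega^c$ contributes $O(1/N)$ to the risk.

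*Step 2: alignment bias.* We claim that

$$
\operatorname{ave}_kw_k|\Delta_k|^2\lesssim\epsilon. \tag{S7}
$$

All derivatives of $b$ vanish at 0 and 1, so $F=bu^\top$ extends to a periodic $\alpha$-Hölder function. By Jackson's theorem, there are trigonometric polynomials $F_L$ of degree at most $L$ with $\sup|F-F_L|\lesssim L^{-\alpha}$.

Use $L=M,2M,4M,\dots,L_2$, where $L_2$ is the last such level not exceeding $R$. We have $\nu_kF_M=0$ because $m_k>M$, and $|\nu_k(F-F_{L_2})|\lesssim R^{-\alpha}$. Lemma 1(i) and Parseval's identity give
$$\{\operatorname{ave}_kw_k|\nu_k(F_{2L}-F_L)|^2\}^{1/2}\lesssim L^{-\alpha}(L/R)^{\gamma/2}.$$
The triangle inequality and (S6) prove (S7).

*Step 3: the selected cells.* The matrix $\Psi=\int\psi_IP_IP_I^\top$ is positive definite and does not depend on $I$. Set $c_*=c_1\lambda_{\min}(\Psi)/2$. Comparing $S_I$ with $\Psi\otimes O^\top SO$ shows that, on $\Omega$, a cell is admissible whenever

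$$
\big|\operatorname{ave}_kw_k\,\nu_k(\psi_IP_IP_I^\top)\otimes A_k^{(1)}A_k^{(2)\top}\big|\le c_*. \tag{S8}
$$

At level $L$, the entries of $\psi_IP_IP_I^\top$ have total variation $O(L)$. The left side of (S8) is therefore $O(L/M)$ on $\Omega$. It follows that there is a deterministic level $L_0$, either equal to $L_1$ or of order $M$, at which all cells are admissible on $\Omega$.

At any level $L$, Lemma 1(ii) and Markov's inequality show that the expected proportion of cells violating (S8) is $O\{(L/R)^\gamma\}$.

Let $\mathcal A_L$ be the set of points at which level $L$ is selected. On $\Omega$, the sets $\mathcal A_L$ with $L_0\le L\le L_1$ partition $[0,1)$. For $L<L_1$, each point of $\mathcal A_L$ lies in an inadmissible cell of level $2L$. Thus

$$
\mathbb E\{\operatorname{Leb}(\mathcal A_L)\mathbf 1_\Omega\}\lesssim(L/R)^\gamma\qquad(L<L_1). \tag{S9}
$$

*Step 4: the error on a cell.* Let $I$ have level $L$, and let $\tau_I$ be the Taylor polynomial of $u$ of degree $\ell$ at its left endpoint. Write $(T^\top O)^{-1}\tau_I=(P_I^\top\otimes I_{p_0})\beta_I$. On $\Omega$, we have $|\beta_I|\lesssim1$ and

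$$
|\tilde u(s)-u^*(s)|\lesssim L^{-\alpha}+|r_I-S_I\beta_I|\qquad(s\in\mathcal A_L\cap I).
$$

Substituting $A_k^{(2)}=TC_k+\Delta_kC_k+(A_k^{(2)}-A_k)$ gives $r_I-S_I\beta_I=e_1-e_2+e_3-e_4$, where

$$
\begin{aligned}
e_1&=r_I-\mathbb E(r_I\mid\text{first two folds}),\\
e_2&=\{\operatorname{ave}_kw_k\,\mu_k(\psi_IP_IP_I^\top)\otimes O^\top A_k^{(1)}(A_k^{(2)}-A_k)^\top O\}\beta_I,\\
e_3&=\operatorname{ave}_kw_k\,\mu_k\{\psi_IP_I\otimes O^\top A_k^{(1)}C_k^\top(u-\tau_I)\},\\
e_4&=\{\operatorname{ave}_kw_k\,\mu_k(\psi_IP_IP_I^\top)\otimes O^\top A_k^{(1)}C_k^\top\Delta_k^\top O\}\beta_I.
\end{aligned}
$$

In $e_1$ and $e_2$, the factors $O$ and $\beta_I$ can be taken outside the average and bounded on $\Omega$. What remains is an average of independent centred terms. Since $(\mu_k\psi_I)^2\le\mu_k(\psi_I^2)$,
$$\mathbb E\{(|e_1|^2+|e_2|^2)\mathbf 1_\Omega\}\lesssim N^{-1}\operatorname{ave}_k\mu_k(\psi_I^2).$$
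We have $L^{-1}\sum_I\psi_I^2\le4L$ pointwise. Integrating over all cells and summing over levels, these two terms contribute $O(L_1/N)$.

For the other two terms, take any $z_k\ge0$, and put $\bar z=\operatorname{ave}_kw_kz_k$ and $z_I=\operatorname{ave}_kw_kz_k\mu_k\psi_I$. Let $I(s)$ be the cell of level $L$ containing $s$. Lemma 1(ii) bounds the mean square of $z_I-\bar z$, and $\bar z^2\le\operatorname{ave}_kw_kz_k^2$. Hence

$$
\int_{\mathcal A_L}z_{I(s)}^2\,ds\lesssim\{\operatorname{Leb}(\mathcal A_L)+(L/R)^\gamma\}\operatorname{ave}_kw_kz_k^2. \tag{S10}
$$

We have $|e_3|\lesssim L^{-\alpha}z_I$ with $z_k=|A_k^{(1)}|$, and $\operatorname{ave}_kz_k^2\lesssim1$ on $\Omega$. By (S6), (S9) and (S10), the term $e_3$ and the Taylor error $L^{-\alpha}$ together contribute at most a constant times
$$L_1^{-2\alpha}+\sum_{L_0\le L<L_1}L^{-2\alpha}(L/R)^\gamma\lesssim L_1^{-2\alpha}+\epsilon.$$

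Finally, $|e_4|\lesssim z_I$ with $z_k=|A_k^{(1)}||\Delta_k|$. The factors in braces in (S10) have a bounded sum over levels, because the $\mathcal A_L$ are disjoint and $L_1\le R$. By (S7), this term contributes $O(\epsilon)$ in expectation.

Altogether,
$$\mathbb E\|u-\Pi u\|^2\lesssim L_1/N+L_1^{-2\alpha}+\epsilon.$$
The definition of $L_1$ and the inequality $R^{-2\alpha}\le\epsilon$ complete the proof. $\square$

### S5 Proof of Corollary 2

If $\alpha>1/2$, choose $1<\gamma<\min(2,2\alpha)$. Then (S5) with $Q=0$ gives
$$(M/R_\gamma)^\gamma\lesssim W^{-1}+M^{-\gamma}W^{\gamma-1}\lesssim W^{-1}.$$
If $\alpha<1/2$, choose $\gamma=1$. Then (S5) gives $M/R_1\lesssim W^{-1}+M^{-1}\log(2W)\lesssim W^{-1}$. The same bounds hold for the columns, and Theorem 3 gives the upper bound in (6).

For the lower bound, apply Lemma 4 with $\delta=L^{-\alpha}/4$ at three levels. At $L=\lceil N^{1/(2\alpha+1)}\rceil$, at least half of the cells have $N_I\le2N/L$. Since $n_0\le N$, this gives the term $N^{-2\alpha/(2\alpha+1)}$.

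At $L=32M$ and $L=32WM$, use the empty cells from Lemma 3. Since $n_0\le M^{2\alpha+1}$, these give $M^{-2\alpha}/W$ and $(WM)^{-2\alpha}$ respectively. The larger of the two is $M^{-2\alpha}W^{-\min(1,2\alpha)}$. $\square$
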